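\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\EnbPI}{\texttt{EnbPI}}
\newcommand{\Floo}{F^{\rm loo}}
\newcommand{\Fctr}{F^{\rm ctr}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Worst-case coverage of ensemble batch prediction intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \EnbPI{} algorithm of Xu and Xie calibrates on out-of-bag residuals and centers its interval at an aggregate of the out-of-bag predictors. We determine what it guarantees when nothing is assumed about the base learner. Consider a stationary $\beta$-mixing series resampled in $n$ long blocks, with $B=o(n)$ bootstrap models. At nominal level $\alpha$, the training-conditional miscoverage is asymptotically at most $\kappa\alpha$, where $\kappa=e^2/(e-1)\approx4.30$ for mean aggregation, $\kappa=2$ for median aggregation, and $\kappa=1$ if the center is a randomly drawn out-of-bag predictor. For $\alpha\le1/6$ the first two constants are sharp, and no deterministic aggregation rule improves on the median. We also find the exact curve along which the sliding window removes the excess. Large ensembles behave differently: when $B/n\to\infty$, coverage can tend to zero under all three rules.
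\end{abstract}

\section{Introduction}

Forecasters often need prediction intervals around models that they cannot analyze, such as forests and neural networks. If the model is a bootstrap ensemble, each training point is missing from about a fraction $1/e$ of the bootstrap samples. The resulting out-of-bag residuals offer calibration at no extra cost in data or fitting.

\EnbPI{} \citep{xuxie} applies this idea to time series, and it aggregates twice. First, for each training point it combines the models that did not see the point, which gives a leave-one-out (LOO) predictor and a residual. Second, it combines all the LOO predictors to form the center of the interval. The residuals therefore come from many small ensembles, while the center comes from one large ensemble.

The analysis in \citep{xuxie} assumes that all these predictors are close to the true regression function. Under that assumption the second aggregation is immaterial, and neither the aggregation rule nor the number of models appears in the bounds. We ask what is left without the assumption. \emph{How much coverage can the second aggregation cost, for an arbitrary base learner?} The ordinary jackknife interval can have zero coverage \citep{jackknife}, so one might expect the same here. For ensembles of moderate size the cost is in fact a constant factor in the miscoverage, and the factor can be computed exactly.

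\subsection{Contributions}

Let $n$ be the number of resampled blocks and $B$ the number of bootstrap models.
\begin{itemize}
\item We show that, for $B=o(n)$, the miscoverage conditional on the observed data is asymptotically at most
\[
\frac{\kappa\alpha}{1+(\kappa-1)\lambda},
\]
where $\lambda$ is the fraction of the residual window that has been replaced by test residuals. Here $\kappa=e^2/(e-1)$ for the mean, $\kappa=2$ for the median, and $\kappa=1$ for a randomly drawn center. We need no consistency, stability, boundedness, moment or density condition, and the interval is not inflated.
\item We prove matching lower bounds for the mean and the median, along the whole curve. The median is optimal among deterministic aggregation rules.
\item We show that the empirical distribution of the out-of-bag residuals estimates the test distribution of the LOO predictors, for every learner, if and only if $B=o(n)$. If $B/n\to\infty$, a bounded learner on i.i.d.\ data can drive coverage to zero.
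\end{itemize}

Section \ref{sec:setup} defines the procedure and Section \ref{sec:theory} states the results. Section \ref{sec:use} draws consequences for the use of \EnbPI{}, and Section \ref{sec:end} lists open questions. The proofs are in Appendix \ref{app}.

\subsection{Literature review}

Out-of-bag prediction intervals were studied in \citep{johansson,zhang}. Their known guarantees need conditions on the fitted model, namely consistency \citep{zhang,xuxie} or stability \citep{wang}. Soloff, Barber and Willett \citep{soloff} prove that bagging stabilizes every bounded learner; see \citep{samworth} for more general ensembles. Through \citep{jackknife,liang}, such stability gives coverage for an \emph{inflated} interval. The inflation depends on the scale of the predictions and includes a Monte Carlo term of order $B^{-1/2}$, so these results favor large $B$. Our guarantees are scale free, concern the interval that is actually reported, and allow $B$ to be fixed.

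A second line of work changes the interval. For exchangeable data, the jackknife+ \citep{jackknife} and the jackknife+-after-bootstrap with a binomial number of models \citep{kim} have marginal miscoverage at most $2\alpha$. These intervals are not built around one predictor, and their proofs do not apply to \EnbPI{}. Moreover, the jackknife+ has no assumption-free training-conditional guarantee \citep{bian}. Predicting with the out-of-bag models of a randomly chosen training point was proposed by Bostr\"om et al.\ \citep{bostrom}. Our contribution to that proposal is the training-conditional guarantee.

For time series, split conformal prediction is approximately valid under weak dependence \citep{pananjady}, at the price of holding data out. The leave-a-window-out jackknife \citep{jiang} avoids the split and assumes stability. We use all the data for both fitting and calibration, and assume no stability.

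Several of our tools are borrowed. The second-moment argument for deleted estimates is classical \citep{devroye}. Lemma \ref{lem:info} is a bootstrap version of the level-one inequality of Talagrand and Chang \citep{talagrand,imr}. Deciding a linear threshold from short messages is a standard problem in communication complexity \citep{nisan}. The constant for the mean comes from the probability that a weighted Bernoulli sum exceeds its expectation, a question tied to the Manickam--Mikl\'os--Singhi conjecture \citep{milojevic,fanchen,mms}. A bound like Lemma \ref{lem:bern}, with leading term $p(1-p)$, appears in \citep[Proposition 7.3]{mms}. We do not claim that inequality as new, and give a short direct proof of the case we need.

\section{Problem setup}\label{sec:setup}

We observe $Z_t=(X_t,Y_t)\in\R^d\times\R$ for $t\ge1$. The first $T=n\ell$ observations form the training set. They are divided into $n\ge2$ consecutive blocks of length $\ell$, and $i(t)$ denotes the block containing $t$. The ordinary bootstrap is the case $\ell=1$.

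\subsection{The prediction interval}

For $b\in[B]=\{1,\dots,B\}$, the \emph{bag} $S_b$ consists of $n$ independent uniform draws from $[n]$. The base learner maps the selected blocks and a random seed to a model $f^b:\R^d\to\R$. Bags and seeds are i.i.d.\ and independent of the data. The learner is any measurable map, and it may depend on $n$, $\ell$ and $B$. Put
\[
O_i=\{b:i\notin S_b\},\qquad
\hat f_{-i}(x)=\phi\big(f^b(x):b\in O_i\big),\qquad
r_i(x,y)=y-\hat f_{-i}(x).
\]
The \emph{inner rule} $\phi$ is the mean or the median, with $\phi(\emptyset)=0$. The median of $N$ numbers always means the $\lceil N/2\rceil$-th smallest.

An \emph{outer rule} turns $\hat f_{-1}(x),\dots,\hat f_{-n}(x)$ into the center $\hat f(x)$. We study three rules and attach a constant $\kappa$ to each.
\begin{itemize}
\item \emph{Mean}, $\kappa=e^2/(e-1)$. Here $\phi$ is the mean, and $\hat f(x)$ is the average of $\hat f_{-i}(x)$ over the $i$ with $O_i\ne\emptyset$ (zero if there are none).
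\item \emph{Median}, $\kappa=2$. Here $\hat f(x)$ is the median of the $\hat f_{-i}(x)$, for either $\phi$.
\item \emph{Draw}, $\kappa=1$. Here $\hat f(x)=\hat f_{-J}(x)$, for either $\phi$, with a new uniform $J\in[n]$ for each prediction.
\end{itemize}
The algorithm in \citep{xuxie} uses the same rule at both stages.

The residuals are $\hat\epsilon_t=r_{i(t)}(Z_t)$ for $t\le T$ and $\hat\epsilon_t=Y_t-\hat f(X_t)$ for $t>T$. After $k\ge0$ test responses have arrived, the window holds $\hat\epsilon_{k+1},\dots,\hat\epsilon_{k+T}$. A fraction $\lambda=\min(k/T,1)$ of these are test residuals. The line search of \EnbPI{} finds a shortest closed interval $I_k$ containing at least $(1-\alpha)T$ of the residuals in the window. The prediction interval is
\[
\widehat C_k(x)=\hat f(x)+I_k .
\]

\subsection{The coverage criterion}

Let $P$ be the marginal law of $Z_t$, and let $(X,Y)\sim P$ be independent of everything else. Let $\mathcal F_k$ contain $Z_1,\dots,Z_{T+k}$ and all the randomness used up to that time. The \emph{training-conditional miscoverage} is
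\[
m_k=\PP\big(Y\notin\widehat C_k(X)\mid\mathcal F_k\big).
\]
For i.i.d.\ data this is the conditional probability that the next interval misses.

Three distribution functions appear in the analysis. The first is the empirical distribution function $\hat F_k$ of the window. The other two are
\[
\Floo(u)=\frac1n\sum_{i=1}^nP\{z:r_i(z)\le u\},\qquad
\Fctr(u)=\PP\big(Y-\hat f(X)\le u\mid\mathcal F_0\big).
\]
They describe the test errors of the LOO predictors and of the center. We identify distribution functions with their measures, so that $m_k=\Fctr(I_k^c)$.

\section{Theoretical analysis}\label{sec:theory}

We first give the guarantees and then show that they are sharp. Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $p=1/e$, $q=1-p$.

\subsection{Coverage guarantees}

\begin{assumption}[Stationarity]\label{ass}
The sequence $(Z_t)$ is strictly stationary.
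\end{assumption}

Let $\beta(g)$ be the supremum over $t$ of the total variation distance between the joint law of $(Z_s)_{s\le t}$ and $(Z_s)_{s\ge t+g}$ and the product of their laws. Write $\bar\beta(\ell)=\ell^{-1}\sum_{g=1}^\ell\beta(g)$. In this subsection $B\le n$, and the errors are expressed through
\[
\gamma=\sqrt{\frac Bn\log\frac{en}B}+\bar\beta(\ell).
\]

\noindent\emph{Discussion on Assumption \ref{ass}.} For i.i.d.\ data, $\bar\beta=0$ and we may take $\ell=1$. For any $\beta$-mixing series, $\gamma\to0$ as soon as $\ell\to\infty$ and $B=o(n)$. No mixing rate and no regression model are required.

\medskip
The first step compares training residuals with test residuals. The location and scale of the residuals may depend on the data in any way, so comparisons with a fixed threshold are not enough. We compare residuals with each other instead.

Let $t_1,t_2,t_3$ be independent and uniform on $[T]$, let $i_j=i(t_j)$, and let $Z_1',Z_2',Z_3'$ be independent draws from $P$. Choose $W_1$ to be $Z_{t_1}$ or $Z_1'$, choose $W_2$ to be $Z_{t_2}$ or $Z_2'$, and let $W_3=Z_3'$. Put
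\[
R_j=r_{i_j}(W_j),\qquad \Sigma=\big(\sgn(R_1-R_3),\sgn(R_2-R_3)\big)\in\{-1,0,1\}^2 .
\]

\begin{lemma}\label{lem:dec}
Under Assumption \ref{ass}, condition on $i_1,i_2,i_3$ being distinct. The laws of $(t_1,t_2,t_3,\Sigma)$ under the four choices of $(W_1,W_2)$ are within total variation distance $C\gamma$ of one another.
\end{lemma}

The proof shows that $\Sigma$ can be recovered, with error probability $O(\varepsilon)$, from one message per model of entropy $O(\log(1/\varepsilon))$. Such a message carries only $O(\log(1/\varepsilon)/n)$ information about whether a typical block lies in the bag. When $B=o(n)$, all the messages together therefore hardly notice the removal of three blocks.

\begin{theorem}[Distribution of the window]\label{thm:cal}
Under Assumption \ref{ass}, for every base learner and every $k\ge0$,
\[
\E\,\big\|\hat F_k-(1-\lambda)\Floo-\lambda\Fctr\big\|_\infty\le C\gamma^{1/3}.
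\]
\end{theorem}

Thus the out-of-bag residuals calibrate the LOO predictors, and it remains to pass from these to the center. If the center misses a response on one side, so does every LOO predictor lying beyond the center. The relevant quantities are therefore
\[
\theta^+(x)=\tfrac1n\#\{i:\hat f_{-i}(x)\ge\hat f(x)\},\qquad
\theta^-(x)=\tfrac1n\#\{i:\hat f_{-i}(x)\le\hat f(x)\}.
\]
For the median both are at least $1/2$. For the mean of $n$ arbitrary numbers they can be as small as $1/n$. The LOO predictions, however, are averages over random subsets of the same $B$ numbers, and the next two lemmas exploit this.

\begin{lemma}\label{lem:bern}
Let $\xi_b$ be independent Bernoulli$(1/e)$ variables, and let $W=\sum_{b=1}^B a_b(\xi_b-p)$ have variance $\sigma^2>0$. Then $\PP(W>\eta\sigma)\ge pq-\eta$ for every $\eta\ge0$.
\end{lemma}

\begin{lemma}\label{lem:depth}
For the mean rule there is a random variable $\zeta\ge0$, depending only on the bags, such that $\E\zeta\le C\sqrt{B/n}$ and $\theta^\pm(x)\ge pq-\zeta$ for all $x$.
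\end{lemma}

Note that $1/(pq)=e^2/(e-1)$. Define
\[
\alpha_\kappa(\lambda)=\frac{\kappa\alpha}{1+(\kappa-1)\lambda}.
\]

\begin{theorem}[Coverage for an arbitrary learner]\label{thm:cov}
Under Assumption \ref{ass}, for each of the three outer rules, every base learner, every $\alpha\in(0,1)$ and every $k\ge0$,
\[
\E\big(m_k-\alpha_\kappa(\lambda)\big)_+\le C\gamma^{1/3}.
\]
\end{theorem}

Markov's inequality and the definition of $\beta(g)$ give the following consequences.

\begin{corollary}[Training-conditional and marginal coverage]
In the setting of Theorem \ref{thm:cov}, for all $u>0$ and $g\ge1$,
\begin{align*}
\PP\big(m_k>\alpha_\kappa(\lambda)+u\big)&\le C\gamma^{1/3}/u,\\
\PP\big(Y_{T+k+g}\notin\widehat C_k(X_{T+k+g})\big)&\le\alpha_\kappa(\lambda)+C\gamma^{1/3}+\beta(g).
\end{align*}
\end{corollary}

\subsection{Matching lower bounds}

The lower bounds use i.i.d.\ data and $\ell=1$, with $n=T\to\infty$. The distribution and the learner may depend on $n$. A \emph{deterministic outer rule} is any measurable function of $\hat f_{-1}(x),\dots,\hat f_{-n}(x)$ whose value lies between the smallest and the largest of them.

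\begin{theorem}[The constants are exact]\label{thm:sharp}
Let $0<\alpha\le1/6$, $2\le B=o(n)$ and $k/T\to\lambda_0\in[0,1)$. In each case below, for every fixed $0<w<\alpha_\kappa(\lambda_0)$, there are a distribution and a bounded learner with the stated property.
\begin{enumerate}
\item[(a)] For the mean rule and $\kappa=e^2/(e-1)$: $\ \liminf\PP(m_k\ge w)\ge1/100$.
\item[(b)] For the median rule, $\kappa=2$ and $B\to\infty$: $\ \PP(m_k\ge w)\to1$.
\item[(c)] For any deterministic outer rule, $\kappa=2$ and $B\to\infty$: $\ \liminf\PP(m_k\ge w)\ge1/2$.
\end{enumerate}
\end{theorem}

Hence, for the mean and the median, $\alpha_\kappa(\lambda_0)$ is the smallest asymptotic bound on $m_k$ that holds with probability tending to one for all learners. Part (a) holds for each fixed $B\ge2$. In its example, one model errs upward and one errs downward by the same amount. Only a fraction $pq$ of the LOO predictors then err upward, while the unequal weights produced by the second aggregation can move the center slightly upward.

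\begin{theorem}[Large ensembles]\label{thm:large}
Let $\phi$ be the mean or the median, and fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $B/n\to\infty$, there are a distribution and a bounded learner for which $m_0\to1$ in probability under each of the three outer rules.
\item[(b)] If $\liminf B/n>0$, there are a distribution and a bounded learner for which $\liminf\E\|\hat F_0-\Floo\|_\infty>0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope and caveats]
The proof of Theorem \ref{thm:cov} uses only that $I_k$ is an interval containing at least $(1-\alpha)T-O(1)$ residuals. It therefore covers symmetric and equal-tailed intervals and the usual quantile conventions. Our coverage averages over $X$, and we assume stationarity, so the results do not replace the $X$-conditional statements of \citep{xuxie}. The lower bounds use artificial learners. In Theorem \ref{thm:sharp} the responses are missed by small margins, which is consistent with the guarantees for inflated intervals.
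\end{remark}

\section{Implications for \texorpdfstring{\EnbPI}{EnbPI}}\label{sec:use}

\noindent\emph{Choice of the outer rule.} Table \ref{tab} evaluates the guarantee at $\alpha=0.1$. Replacing the second mean by a median raises the worst-case initial coverage from $57\%$ to $80\%$. The change needs no refitting, and the inner mean can be kept. A random draw removes the remaining loss, at the price of a noisier center.

\begin{table}[h]
\centering
\caption{Asymptotic coverage guarantee $1-\alpha_\kappa(\lambda)$ at $\alpha=0.1$, for $B=o(n)$.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
Outer rule&$\lambda=0$&$\lambda=1/4$&$\lambda=1/2$&$\lambda=1$\\
\midrule
Mean&0.570&0.764&0.838&0.900\\
Median&0.800&0.840&0.867&0.900\\
Draw&0.900&0.900&0.900&0.900\\
\bottomrule
\end{tabular}
\end{table}

\noindent\emph{Choice of the ensemble size.} The threshold has an informal explanation. Measured in units of the spread of one base model, deleting a typical block moves the bagged prediction by at most about $n^{-1/2}$. The Monte Carlo noise of the ensemble is about $B^{-1/2}$. The noise hides the deletion when $B\ll n$, and a much larger ensemble can expose it. The values between $20$ and $50$ recommended in \citep{xuxie} fall in the protected regime once the number of blocks is large.

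\section{Conclusions and Discussions}\label{sec:end}

With $B=o(n)$, \EnbPI{} has a coverage guarantee for every base learner. The loss relative to the nominal level is due to the second aggregation, and we have computed it exactly for the mean and the median.

Several questions remain. We do not claim that the error term $\gamma^{1/3}$ is optimal, and its constant is not tuned for small samples. For the mean, $e^2/(e-1)$ is exact for training-conditional coverage, but the best constant for marginal coverage may be smaller. We have not determined the worst-case coverage when $B/n$ tends to a positive constant, nor treated trimmed means.

\appendix
\section{Proofs}\label{app}

Since $\gamma\ge\sqrt{B/n}\ge n^{-1/2}$, we may assume in all the upper bounds that $n$ exceeds an absolute constant. The size $N=|O_i|$ is binomial with parameters $B$ and $(1-1/n)^n\ge1/4$. Hence
\begin{equation}\label{eq:binom}
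\PP(N=0)\le(3/4)^B,\qquad \E[N^{-1};N\ge1]\le C/B,\qquad \E[N^{-2};N\ge1]\le C/B^2 .
\end{equation}
We write $H$ for Shannon entropy and $\mathcal L$ for the law of a random variable.

\subsection{Three auxiliary lemmas}

\begin{lemma}\label{lem:cvm}
For any two distribution functions $F$ and $G$,
\[
\|F-G\|_\infty^3\le3\int\big[(F(u)-G(u))^2+(F(u-)-G(u-))^2\big]\,dG(u).
\]
\end{lemma}
\begin{proof}
Suppose $F(t)-G(t)=d>0$. For $0<v<d$, the point $u=G^{-1}(G(t)+v)$ exceeds $t$, so $F(u-)-G(u-)\ge d-v$. Suppose instead $G(t)-F(t)=d>0$. Then $u=G^{-1}(G(t)-v)\le t$, so $G(u)-F(u)\ge d-v$. In both cases the integral is at least $\int_0^d(d-v)^2dv=d^3/3$.
\end{proof}

Let $\Pi$ be the law of a subset of $[B]$ that contains each element independently with probability $p$. Let $\mathcal H$ consist of the families of subsets $O\subseteq[B]$ that are defined by one linear inequality in the indicator vector of $O$, with $\emptyset$ added or removed at will. For both inner rules, $\{O:\phi(a_b:b\in O)\ge u\}$ belongs to $\mathcal H$. Indeed, for $O\ne\emptyset$ the condition reads $\sum_{b\in O}(a_b-u)\ge0$ for the mean, and $\sum_{b\in O}(\one\{a_b<u\}-\frac12)<0$ for the median. Similarly, $\{O:\phi(a_b:b\in O)\le u\}\in\mathcal H$. For $A\subseteq[n]$ put
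\[
D(A)=\sup_{\mathcal O\in\mathcal H}\frac1n\Big|\sum_{i\in A}\big(\one\{O_i\in\mathcal O\}-\Pi(\mathcal O)\big)\Big| .
\]

\begin{lemma}\label{lem:vc}
For every fixed $A\subseteq[n]$, $\E D(A)\le C\sqrt{B/n}$.
\end{lemma}
\begin{proof}
By splitting $A$ in two, assume $|A|\le\lceil n/2\rceil$. First suppose that the multiplicities of the blocks in each bag are independent Poisson$(1)$ variables. The $O_i$ are then i.i.d.\ with law $\Pi$. The class $\mathcal H$ has VC dimension at most $B+2$. The VC bound and the bounded differences inequality \citep[Chapters 6 and 13]{blm} give
\[
\PP\big(D(A)>C\sqrt{B/n}+u\big)\le e^{-2nu^2}.
\]
A true bag has these multiplicities conditioned on their total being $n$. Its multiplicities on $A$ therefore have density $\PP({\rm Poi}(n-|A|)=n-s)/\PP({\rm Poi}(n)=n)\le C$ with respect to the Poisson model, where $s$ is their sum. So the display holds for true bags with an extra factor $C^B$. Integrating the minimum of this bound and $1$ over $u$ proves the lemma.
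\end{proof}

\begin{lemma}\label{lem:info}
Let $S$ consist of $n$ independent uniform draws from a set $A$ with $n-3\le|A|\le n$, and let $M$ be a discrete random variable on the same space. For $J\subseteq A$, let $E_J$ be the event that $S$ contains every element of $J$. Then the average of
\[
{\rm KL}\big(\mathcal L(M\mid E_J)\,\|\,\mathcal L(M)\big)
\]
over all $J$ of a given size at most $3$ is at most $CH(M)/n$. The same holds if $E_J$ is the event that $S$ contains no element of $J$.
\end{lemma}
\begin{proof}
For $K\subseteq A$, let $\chi_K$ be the indicator that $S$ avoids $K$, minus its expectation. Let $K_1,\dots,K_r$ be disjoint. The $\chi_{K_j}$ are decreasing functions of disjoint groups of multinomial counts, so they are negatively associated \citep{joag}. Separate positive and negative coefficients by Cauchy--Schwarz and apply Hoeffding's lemma. This gives
\[
\log\E\exp\Big(2\sum_ju_j\chi_{K_j}\Big)\le\|u\|_2^2\qquad\text{for all }u\in\R^r.
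\]
Take $u_j=\E[\chi_{K_j}\mid M=m]$. By Jensen's inequality,
\[
2\|u\|_2^2\le\log\E\Big[\exp\Big(2\sum_ju_j\chi_{K_j}\Big)\,\Big|\,M=m\Big]\le\|u\|_2^2+\log\frac1{\PP(M=m)}.
\]
Averaging over $m$ yields $\sum_j\Var(\E[\chi_{K_j}\mid M])\le H(M)$.

Apply this to a uniformly random family of $\lfloor|A|/s\rfloor$ disjoint sets of size $s\in\{1,2,3\}$. It follows that the average of $\Var(\E[\chi_K\mid M])$ over sets of size $s$ is at most $CH(M)/n$. By inclusion--exclusion, $\one_{E_J}-\PP(E_J)$ is a signed sum of at most seven variables $\chi_K$ with $K\subseteq J$. Finally $\PP(E_J)\ge c$, and the Kullback--Leibler divergence is at most the chi-squared divergence, which equals $\Var(\PP(E_J\mid M))/\PP(E_J)^2$.
\end{proof}

\subsection{Calibration}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
Fix one of the four choices, write $W_j=(x_j,y_j)$, and put $\varepsilon=\frac12\sqrt{B/n}$.

\medskip\noindent\emph{(1) Three experiments.}
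The \emph{type} of model $b$ is $\tau_b=\{j:b\in O_{i_j}\}\subseteq\{1,2,3\}$. The \emph{context} $\mathcal C$ consists of the training data, the $Z_j'$, the $t_j$ and all the types. By symmetry, the types are independent of the rest of the context. Let $\mathcal C_\tau$ be the context with $(t_j)_{j\notin\tau}$ deleted, and put
\[
A_\tau=[n]\setminus\{i_j:j\in\tau\},\qquad J_\tau=\{i_j:j\notin\tau\}.
\]
Given $\mathcal C_\tau$, the set $J_\tau$ is uniform among the subsets of $A_\tau$ of its size.

Given $\mathcal C$, we draw the bags independently in one of three ways. In the \emph{neutral} experiment, a bag of type $\tau$ consists of $n$ uniform draws from $A_\tau$. In the \emph{real} experiment, this law is conditioned on containing all of $J_\tau$. In the \emph{clean} experiment, it is conditioned on containing none of $J_\tau$. In each experiment, $R_j$ is computed from the models in $\{b:j\in\tau_b\}$, a set that we still call $O_{i_j}$. The real experiment is the actual procedure.

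Steps (3) and (4) construct a discrete message $M_b$ for each model, and a decoder. The decoder sees $\mathcal C$ and the messages, and either abstains or guesses $\Sigma$. The construction has four properties.
\begin{enumerate}
\item[(i)] $M_b$ is a function of $f^b$, $\mathcal C_{\tau_b}$ and an independent uniform variable $U_b\in[0,1]$.
\item[(ii)] In the neutral experiment, given the context, $H(M_b)\le C\log(1/\varepsilon)$.
\item[(iii)] For every context and all models, the probability of a wrong guess is at most $C\varepsilon$.
\item[(iv)] In at least one experiment, the decoder abstains with probability at most $C\varepsilon$.
\end{enumerate}

\noindent\emph{(2) The properties imply the lemma.}
By (i), the neutral joint law of $(S_b,M_b)$ given $\mathcal C$ depends only on $\mathcal C_{\tau_b}$. Apply Lemma \ref{lem:info} given $\mathcal C_{\tau_b}$, use (ii), and sum over $b$. The real and the clean law of $(\mathcal C,M_1,\dots,M_B)$ each have Kullback--Leibler divergence at most $CB\log(1/\varepsilon)/n$ from the neutral law. By Pinsker's inequality, the three laws are within total variation distance $C\gamma$.

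By (iv), abstention then has probability at most $C\gamma$ in all three experiments. With (iii), the decoder outputs $\Sigma$ with probability at least $1-C\gamma$ in each. Hence the real and clean laws of $(\mathcal C,\Sigma)$ are within $C\gamma$.

In the clean experiment no bag contains $i_1$, $i_2$ or $i_3$. Given the $t_j$, the variable $\Sigma$ is thus a randomized function of $(W_1,W_2,W_3)$ and the data outside these blocks. The function is the same for all four choices. Suppose $t_1$ is in position $g$ of its block. Separate the preceding blocks from the rest, then separate $Z_{t_1}$ from the following blocks, and then rejoin the preceding and following blocks. This shows that replacing $Z_{t_1}$ by $Z_1'$ changes its joint law with the data outside block $i_1$ by at most
\[
\beta(g)+\beta(\ell+1-g)+\beta(\ell+1)
\]
in total variation. The average over $g$ is at most $3\bar\beta(\ell)$. The same holds for $t_2$, and the lemma follows.

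\medskip
It remains to construct the messages. It suffices to treat $\sgn(R_1-R_3)$, since the messages for the two signs can be concatenated. Given a law $\nu$ on $\R$ and an integer $L\ge2$, cut the line at the quantiles of levels $1/L,\dots,(L-1)/L$. The \emph{$L$-cells} of $\nu$ are the cut points and the remaining open intervals. There are at most $2L$ cells, and each open cell has mass at most $1/L$.

\medskip\noindent\emph{(3) Messages when $\phi$ is the mean.}
Given the context, $R:=R_1-R_3=c_0+\sum_bV_b$. Here $c_0$ is known to the decoder, and $V_b$ is
\[
\frac{\one\{3\in\tau_b\}f^b(x_3)}{|O_{i_3}|}-\frac{\one\{1\in\tau_b\}f^b(x_1)}{|O_{i_1}|}
\]
(with $0/0=0$) minus a median of its neutral law. That law depends only on $\mathcal C_{\tau_b}$.

Let $\Lambda=\varepsilon^{-3}$ and $L=\lceil\varepsilon^{-4}\rceil$. Consider a type $\tau$ with $N\ge1$ models, and let $V$ have their common neutral law. If $N\PP(V\ne0)\le\Lambda$, set $s_\tau=0$. Otherwise choose $s_\tau>0$, by continuity, so that
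\[
N\,\E\min(V^2/s_\tau^2,1)=\Lambda .
\]
In both cases $N\PP(|V|>s_\tau)\le\Lambda$.

Call $V_b$ \emph{large} if $|V_b|>s_\tau$, and \emph{small} otherwise. The message says which case holds. For a large value, it also gives the $L$-cell of $V_b$ for the law of $V$ given $|V|>s_\tau$. (If this event is null, use any fixed law.) For a small value, it gives
\[
K_b=\big\lfloor\sqrt N\,V_b/s_\tau+U_b\big\rfloor .
\]
Set $K_b=0$ if $s_\tau=0$ or $V_b$ is large. Property (i) is clear. In the neutral experiment $\E K_b^2\le2\Lambda+2$. Gibbs' inequality with weights proportional to $1/(1+j^2)$ gives $H(K_b)\le C+\log(1+\E K_b^2)$, and (ii) follows.

The decoder estimates a small $V_b$ by $s_\tau K_b/\sqrt N$. For fixed models, these estimates are independent and unbiased, with variance at most $s_\tau^2/(4N)$. Let $s_*=\max_\tau s_\tau$ and $h=s_*/\sqrt\varepsilon$. There are at most eight types, so the total rounding error exceeds $h$ in absolute value with probability at most $2\varepsilon$.

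The decoder forms an interval by adding $c_0$, the estimates of the small values, the closures of the cells of the large values, and $[-h,h]$. If all points of this interval have the same sign, it reports that sign. Otherwise it abstains. The interval contains $R$ when the rounding error is at most $h$, which proves (iii).

We verify (iv) in the neutral experiment. Obtain $R^+$ from $R$ by replacing each large value with the right endpoint of its cell, and $R^-$ by using left endpoints. Infinite values are allowed. If the rounding error is at most $h$, abstention requires
\[
\sgn(R^--2h)\ne\sgn(R^++2h).
\]
Pass from $R$ to $R^+$ one term at a time. Given the other terms, step $b$ can change the sign of the sum plus $2h$ only if $V_b$ is large and lies in one particular open cell. Therefore
\[
\PP\big(\sgn(R^++2h)\ne\sgn(R+2h)\big)\le\frac1L\sum_b\PP(V_b\text{ is large})\le\frac{8\Lambda}L\le8\varepsilon .
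\]
The same bound holds for $R^--2h$ and $R-2h$. Outside these events, abstention requires $h>0$ and $|R|\le2h$.

Esseen's inequality \citep{esseen} states that a sum of independent variables $V_b$ falls in any given interval of length $s$ with probability at most
\[
C\Big(\sum_b\E\min\big((V_b-V_b')^2/s^2,1\big)\Big)^{-1/2},
\]
where $V_b'$ is an independent copy of $V_b$. Since $0$ is a median of $V_b$, we have $\PP(|V_b-V_b'|\ge x)\ge\frac12\PP(|V_b|\ge x)$. For $s=s_*>0$, the type attaining $s_*$ thus contributes at least $\Lambda/2$ to the sum. Covering $[-2h,2h]$ by intervals of length $s_*$ gives $\PP(|R|\le2h)\le C\varepsilon^{-1/2}\Lambda^{-1/2}=C\varepsilon$. This proves (iv).

\medskip\noindent\emph{(4) Messages when $\phi$ is the median.}
For $j\in\{1,3\}$ and $b\in O_{i_j}$, let $g_{jb}=y_j-f^b(x_j)$. If $N=|O_{i_j}|\ge1$, then $R_j$ is the order statistic of rank $\lfloor N/2\rfloor+1$ of these values. Otherwise $R_j=y_j$ is known to the decoder.

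Let $\nu_j$ be the law of $y_j-f(x_j)$ for a model $f$ whose bag is drawn from $[n]\setminus\{i_j\}$. Put $L=\lceil B^2/\varepsilon\rceil$ and $\varrho=(\varepsilon B)^{-1/2}$. Let $a_j\le a_j'$ be the quantiles of $\nu_j$ of levels $\frac12\mp\varrho$, taken to be $\mp\infty$ if $\varrho\ge\frac12$. Call $g_{jb}$ \emph{central} if it lies in $[a_j,a_j']$.

For each $j\in\tau_b\cap\{1,3\}$, the message compares $g_{jb}$ with $a_j$ and with $a_j'$. If $a_j<g_{jb}<a_j'$, it also gives the $L$-cell of $g_{jb}$ for $\nu_j$. If $\tau_b\supseteq\{1,3\}$, it also gives $\sgn(g_{1b}-g_{3b})$. Property (i) is clear.

The neutral law of $g_{jb}$ is at most $C\nu_j$, because it is obtained by conditioning the bag on an event of probability at least $c$. Also $\nu_j((a_j,a_j'))\le2\varrho$. Hence
\[
H(M_b)\le C+C\min(1,\varrho)\log(2L)\le C\log(1/\varepsilon).
\]
The last step uses $\log(2L)\le C\log(1/\varepsilon)+4\log_+(1/\varrho)$. This proves (ii).

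The decoder reports a sign if the messages determine it, and abstains otherwise. It is never wrong, so (iii) holds. It does not abstain if both of the following events occur.
\begin{enumerate}
\item[(A)] For each $j\in\{1,3\}$ with $O_{i_j}\ne\emptyset$, the value $R_j$ is central.
\item[(B)] The cells determine the comparison between any two values $g_{jb},g_{j'b'}$ with $b\ne b'$, and between any $g_{jb}$ and each of $y_1,y_3$.
\end{enumerate}
Indeed, the decoder then knows the complete ordering of the central values and $y_1,y_3$, including ties. It also knows how many values lie below each $a_j$, so it can locate $R_1$ and $R_3$ in this ordering.

We verify (iv) in the real experiment, conditioning on the context \emph{without} the types. The models are then i.i.d., and $g_{jb}$ has law $\nu_j$ given $b\in O_{i_j}$. If $R_j<a_j$, at least $N/2$ values fall in $(-\infty,a_j)$, a set of mass at most $\frac12-\varrho$. The case $R_j>a_j'$ is the same. By Chebyshev's inequality and \eqref{eq:binom}, (A) fails with probability at most $C/(B\varrho^2)=C\varepsilon$.

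Two cells fail to determine a comparison only if one of them is an open interval $(u,u')$ and the supremum of the other lies in $(u,u']$. For independent values this has probability at most $2/L$. The same applies to a constant, regarded as a one-point cell. So (B) fails with probability at most $CB^2/L\le C\varepsilon$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cal}]
\emph{Training residuals.} Suppose $k<T$, and put
\[
G(u)=\frac1{T-k}\sum_{t=k+1}^T\one\{\hat\epsilon_t\le u\},\qquad
\bar G(u)=\frac1{T-k}\sum_{t=k+1}^TP\{z:r_{i(t)}(z)\le u\}.
\]
In the notation preceding Lemma \ref{lem:dec}, define for $j=1,2$
\[
\Delta_j=\one\{t_j>k\}\big(\one\{r_{i_j}(Z_{t_j})\le R_3\}-\one\{r_{i_j}(Z_j')\le R_3\}\big).
\]
Given $\mathcal F_0$, $t_3$ and $Z_3'$, these two variables are independent with mean $(1-\lambda)(G-\bar G)(R_3)$. Hence
\[
(1-\lambda)^3\,\E\int(G-\bar G)^2d\bar G=\E\big[\Delta_1\Delta_2\one\{t_3>k\}\big].
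\]
The blocks $i_j$ fail to be distinct with probability at most $3/n$. Given that they are distinct, the right side expands into four terms with signs $+,-,-,+$. These terms are the probabilities of one event in $(t_1,t_2,t_3,\Sigma)$ under the four choices of $(W_1,W_2)$. By Lemma \ref{lem:dec} the display is at most $C\gamma$. The same argument applies with strict inequalities, so Lemma \ref{lem:cvm} gives
\[
(1-\lambda)\E\|G-\bar G\|_\infty\le C\gamma^{1/3}.
\]
Let $A$ be the set of blocks contained in $\{k+1,\dots,T\}$. For each $z$ and $u$, the condition $r_i(z)\le u$ says that $O_i$ belongs to a member of $\mathcal H$ that does not depend on $i$. Therefore
\[
(1-\lambda)\|\bar G-\Floo\|_\infty\le D(A)+D([n])+1/n .
\]
By Lemma \ref{lem:vc} the expectation is at most $C\sqrt{B/n}\le C\gamma^{1/3}$.

\emph{Test residuals.} Suppose $k\ge1$, and let $G'$ be the empirical distribution function of the $k'=\lambda T$ test residuals in the window. Expand $\E\int(G'-\Fctr)^2d\Fctr$ as an average over pairs of times. Consider a pair $s<t$. Replacing $Z_t$ by an independent copy makes its term vanish, and changes the term by at most $2\beta(t-s)$. The average is thus at most $1/k'+4\bar\beta(k')$, and the same holds for left limits. Since $\lambda\bar\beta(k')\le\bar\beta(T)\le\bar\beta(\ell)$, Lemma \ref{lem:cvm} gives $\lambda\E\|G'-\Fctr\|_\infty\le C\gamma^{1/3}$.

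The theorem follows from $\hat F_k=(1-\lambda)G+\lambda G'$.
\end{proof}

\subsection{Coverage}

\begin{proof}[Proof of Lemma \ref{lem:bern}]
Normalize so that $|a_1|=\max_b|a_b|=1$. The first summand has the form $\xi-s$, where $\xi$ is Bernoulli$(s)$ and $s\in\{p,q\}$. Let $t=1-s$. Let $V=\sum_{b\ge2}V_b$ be the sum of the other summands, and let $v=\Var V$.

\emph{Case $v>3/2$.} The Berry--Esseen theorem with the constant of \citep{shevtsova} bounds the Kolmogorov distance between $W/\sigma$ and the standard normal law by $0.56\sigma^{-3}$ times the sum of the third absolute moments. That sum is at most $(p^2+q^2)\sigma^2<0.535\,\sigma^2$, and $\sigma>1.2$. The distance is therefore below $1/4$, and $\PP(W>\eta\sigma)\ge\frac14-\eta\ge pq-\eta$.

\emph{Case $v\le3/2$.} Put $h=\eta\sigma$, $u=s+h$ and
\[
\pi=\PP(V>u),\qquad G_+=\E(V-u)_+,\qquad G_-=\E(h-t-V)_+ .
\]
Let $y=V+t-h$, so that $y>1$ exactly when $V>u$. Since $\one\{y>0\}\ge y+(-y)_+-(y-1)_+$,
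\[
\PP(W>h)=s\PP(y>0)+t\pi\ge st-sh+s(G_--G_+)+t\pi .
\]
Here $st=pq$, and $sh\le\eta$ because $s\sigma\le q\sqrt{7/4}<1$. It suffices to prove
\begin{equation}\label{eq:goal}
s(G_+-G_-)\le t\pi .
\end{equation}
This is clear if $\pi=0$. Otherwise let $\mu=G_+/\pi$ be the mean overshoot of $V$ above $u$.

Each nonzero $V_b$ takes two values $x>0>-x'$, with $x\le q$, and its variance is $xx'$. For every real $r$,
\[
\E\big[V_b(r+V_b-q)\one\{r+V_b>0\}\big]\le xx'\,\PP(r+V_b>0).
\]
This is an equality if the event holds for both values or for neither. If it holds only for $x$, then $r\le x'$, so $x(r+x-q)\le xx'$. Take $r=V-V_b-u$ and sum over $b$ to obtain $\E[V(V-u-q)\mid V>u]\le v$. Jensen's inequality now gives
\begin{equation}\label{eq:over}
(\mu+u)(\mu-q)\le3/2 .
\end{equation}

If $s=p$, then \eqref{eq:over} forces $\mu<1.7<q/p$. Thus $pG_+\le q\pi$, which implies \eqref{eq:goal}.

If $s=q$, then $u\ge q$ and $q^2<0.4$, so \eqref{eq:over} forces $\mu<1.39<1/(e-2)=p/(q-p)$. The ratio $x/x'$ is $p/q$ or $q/p$. The two values of the centered variable $-(q/p)V_b$ therefore enclose those of $V_b$, so it dominates $V_b$ in convex order. Convex order is preserved by independent sums, and hence
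\[
G_+\le\E(V-q)_+\le\frac qp\,\E(-V-p)_+\le\frac qp\,G_- .
\]
Thus $q(G_+-G_-)\le(q-p)\mu\pi\le p\pi$, which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:depth}]
Let $h_b(O)=\one\{b\in O\}/|O|$, with $h_b(\emptyset)=0$. Put
\[
\omega_b=\frac1n\sum_ih_b(O_i),\qquad
\bar\omega=\E\omega_b=\frac{\PP(O_1\ne\emptyset)}B\ge\frac1{4B},\qquad
\eta^2=\sum_b\Big(1-\frac{\omega_b}{\bar\omega}\Big)^2 .
\]
For $i\ne j$, the pairs $(\one\{b'\in O_i\},\one\{b'\in O_j\})$ are i.i.d.\ over $b'$. Their correlation $r$ is at most $0$ by negative association, and at least $-1/(n-1)$ by exchangeability. Expand $h_b$ in the orthonormal product basis for the law of $O_i$, with coefficients $\hat h_b(K)$. Then
\[
{\rm Cov}\big(h_b(O_i),h_b(O_j)\big)=\sum_{K\ne\emptyset}r^{|K|}\hat h_b(K)^2\le\frac{\E h_b(O_1)^2}{n-1}.
\]
By \eqref{eq:binom}, $\Var\omega_b\le C/(nB^2)$, and so $\E\eta^2\le CB/n$.

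Fix $x$ and put $a_b=f^b(x)-\hat f(x)$. The definition of the center gives $\sum_b\omega_ba_b=0$. By Cauchy--Schwarz, $|\sum_ba_b|\le\eta\|a\|_2$. Suppose $a\ne0$. In the notation of Lemma \ref{lem:bern} we have $p\|a\|_2\le\sigma$, and therefore
\[
\Pi\Big\{O:\sum_{b\in O}a_b>0\Big\}=\PP\Big(W>-p\sum_ba_b\Big)\ge\PP(W>\eta\sigma)\ge pq-\eta .
\]
If $O_i$ lies in this family, then $\hat f_{-i}(x)>\hat f(x)$. If $a=0$, then $\hat f_{-i}(x)=\hat f(x)$ whenever $O_i\ne\emptyset$, and $\Pi(O\ne\emptyset)\ge p$. In both cases $\theta^+(x)\ge pq-\eta-D([n])$. The same argument with $-a$ bounds $\theta^-(x)$. Take $\zeta=\eta+D([n])$ and use Lemma \ref{lem:vc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Let $\zeta$ be as in Lemma \ref{lem:depth} for the mean rule, and let $\zeta=0$ for the other rules. We claim that, simultaneously for all closed intervals $I$,
\[
\Floo(I^c)\ge\Fctr(I^c)/\kappa-\zeta .
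\]
For the draw rule, $\Floo=\Fctr$. For the other two rules, suppose $y-\hat f(x)$ lies to the right of $I$. Then so does $r_i(x,y)$ for a fraction at least $\theta^-(x)\ge1/\kappa-\zeta$ of the indices $i$. The left side is handled by $\theta^+(x)$. Integrating over $(x,y)$ proves the claim.

Let $\Gamma$ be the norm in Theorem \ref{thm:cal}. Since $\hat F_k(I_k^c)\le\alpha$,
\[
\alpha+2\Gamma\ge(1-\lambda)\Floo(I_k^c)+\lambda m_k\ge\Big(\frac{1-\lambda}\kappa+\lambda\Big)m_k-\zeta .
\]
Thus $m_k\le\alpha_\kappa(\lambda)+\kappa(2\Gamma+\zeta)$, and the theorem follows by taking expectations.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $X$ be Bernoulli$(w)$ and $Y=-3X$. The learner ignores its data and returns $f^b(x)=c_bx$, where the seeds $c_b\in[-1,1]$ are specified below. Write $v_i=\hat f_{-i}(1)$, $v=\hat f(1)$ and $\theta^\pm=\theta^\pm(1)$. A point with $X=0$ has residual $0$. A point with $X=1$ has residual $-3-v_i$ if it is training point $i$, and $-3-v$ if it is a test point.

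The $X_t$ are independent of $(v_1,\dots,v_n,v)$. By the law of large numbers and Lemma \ref{lem:vc},
\[
\hat F_k(-3-v)=w\big((1-\lambda_0)\theta^++\lambda_0\big)+o_P(1).
\]
Since $w<\alpha_\kappa(\lambda_0)$, we can fix $\delta>0$ with $w((1-\lambda_0)(1/\kappa+\delta)+\lambda_0)<\alpha$. Suppose that
\begin{equation}\label{eq:bad}
\theta^+\le1/\kappa+\delta .
\end{equation}
Outside an event of vanishing probability, two facts then hold. First, the residuals in $(-3-v,0]$ make up at least a fraction $1-\alpha$ of the window, so $I_k$ has length less than $3+v$. Second, the nonzero residuals make up a fraction less than $1-\alpha$, because $w<\kappa\alpha<1-\alpha$. So $I_k$ contains $0$. Together these facts give $-3-v\notin I_k$, and hence $m_k=w$. It remains to bound the probability of \eqref{eq:bad}.

\emph{(a)} Let $c_b$ equal $1$ and $-1$ with probability $1/B$ each, and $0$ otherwise. With probability $(1-1/B)(1-2/B)^{B-2}\ge e^{-2}/2$, exactly one model $b_+$ has seed $1$ and exactly one model $b_-$ has seed $-1$. Condition on such seeds. Then $v$ has the sign of $d=\omega_{b_+}-\omega_{b_-}$, where $\omega_b$ is as in the proof of Lemma \ref{lem:depth}. If $d>0$, then $v_i\ge v$ requires $b_+\in O_i$ and $b_-\notin O_i$, so $\theta^+\le pq+D([n])=pq+o_P(1)$.

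The law of $d$ is symmetric. Condition on all draws except the last draw of bag $b_+$. If this draw repeats a block already in the bag, $d$ takes one fixed value. If it does not, $d$ is strictly smaller. The conditional probabilities of these two cases converge in probability to $q$ and $p$. Hence $\liminf\PP(d\ne0)\ge p$ and $\liminf\PP(d>0)\ge p/2$. So \eqref{eq:bad} has probability at least $e^{-3}/4-o(1)$, and $e^{-3}/4>1/100$.

\emph{(b) and (c)} Let $c_b$ be uniform on $[-1,1]$. We first show that $\PP(v_1=v_2)\to0$. Condition on the bags and on $(c_b)_{b\in O_1}$. Both $|O_1|$ and $|O_2\setminus O_1|$ tend to infinity in probability. If $\phi$ is the mean and $O_2\setminus O_1\neq\emptyset$, the conditional law of $v_2$ is continuous. If $\phi$ is the median, then $v_1\to0$ in probability, and $v_2=v_1$ forces the binomial variable $\#\{b\in O_2\setminus O_1:c_b<v_1\}$ to take one prescribed value. The probability vanishes in both cases.

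The largest atom of the empirical law of the $v_i$ has square at most $n^{-2}\sum_{i,j}\one\{v_i=v_j\}=o_P(1)$. Hence $\theta^++\theta^-=1+o_P(1)$. For the median rule, both terms are at least $1/2$, so $\theta^+\to1/2$ in probability. This proves (b). For a general rule, one of the events $\{\theta^+\le\frac12+\delta\}$ and $\{\theta^-\le\frac12+\delta\}$ has probability at least $\frac12-o(1)$. If it is the second, take $Y=3X$, which exchanges the roles of $\theta^+$ and $\theta^-$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Fix $w\in(0,1]$. Let $X$ be uniform on $[-1,1]$ with probability $w$ and zero otherwise, and let $Y=10\cdot\one\{X=0\}$. With $\vartheta=(nw)^{-1/2}$ and seeds $U_b$ uniform on $[-3,3]$, define
\[
f^b(x)=\sin\Big(\vartheta\Big(x+\sum_{j\in S_b}X_j\Big)\Big)+U_b ,
\]
where the sum counts multiplicities. Put $Q=\sum_{j=1}^n(e^{\mathrm i\vartheta X_j}-1)$, $A={\rm Im}\,e^Q$ and $A'={\rm Re}\,e^Q$. Both $A$ and $A'$ lie in $[-1,1]$. By the central limit theorem, $Q$ converges in law to $\mathrm iG-1/6$ with $G\sim N(0,1/3)$. So $A'$ converges in law to $e^{-1/6}\cos G$, which has no atom at $0$ and does not depend on $w$.

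Given the data, a model whose bag omits $i$ has expected prediction
\begin{align}
\mu_i(x)&={\rm Im}\Big[e^{\mathrm i\vartheta x}\Big(1+\frac{Q-(e^{\mathrm i\vartheta X_i}-1)}{n-1}\Big)^n\Big]\nonumber\\
&=A+\vartheta A'(x-X_i)+O_P(1/n),\label{eq:exp}
\end{align}
uniformly over $i$ and $|x|\le1$. The distribution function of this prediction equals $\frac12+(u-\mu_i(x))/6$ for $|u|\le2$. Chebyshev's inequality and \eqref{eq:binom} therefore give, for both inner rules and $0<u\le1$,
\begin{equation}\label{eq:mc}
\PP\big(|\hat f_{-i}(x)-\mu_i(x)|>u\mid\text{data}\big)\le\frac C{Bu^2}.
\end{equation}

\emph{(a)} Take $w=1$, so that $Y=0$ almost surely and $B\vartheta^2\to\infty$. Fix $\eta>0$. Apply \eqref{eq:exp} and \eqref{eq:mc} at $x=X_i$. All but a fraction $o_P(1)$ of the training residuals lie in
\[
K=[-A-\eta\vartheta,\,-A+\eta\vartheta].
\]
With probability tending to one, $I_0$ meets $K$ and is no longer than $K$. It then lies within $3\eta\vartheta$ of $-A$.

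At an independent test point, the same two displays give $(\hat f(X)-A)/\vartheta=A'(X-X_J)+o_P(1)$ for the draw rule. For the median rule they give $A'X+o_P(1)$, because the empirical law of the $X_i$ converges to the uniform law. The mean rule also gives $A'X+o_P(1)$. Indeed, with probability tending to one no $O_i$ is empty, and $\E|\hat f_{-i}(X)-\mu_i(X)|\le CB^{-1/2}=o(\vartheta)$. None of these limit laws has an atom at $0$. Letting $\eta\to0$ gives $\E m_0\to1$.

\emph{(b)} Suppose $B\ge c_1n$ with $c_1>0$, and keep the interval $K$. Points with $X=0$ have residuals at least $6$, which lie outside $K$ for large $n$. By \eqref{eq:exp} and \eqref{eq:mc},
\begin{align*}
\E\hat F_0(K)&\ge w\Big(1-\frac{Cw}{c_1\eta^2}\Big)-o(1),\\
\E\Floo(K)&\le w\Big(\E\min\Big(1,\frac{3\eta}{|A'|}\Big)+\frac{Cw}{c_1\eta^2}\Big)+o(1).
\end{align*}
Choose $\eta$ so that the expectation on the right has limit at most $1/4$. Then choose $w$ so that $Cw/(c_1\eta^2)\le1/8$. This gives $\E\hat F_0(K)-\E\Floo(K)\ge w/2-o(1)$, and hence $\liminf\E\|\hat F_0-\Floo\|_\infty\ge w/4$.
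\end{proof}

\end{document}
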